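\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{How Much Does an Overcomplete B-spline System Save?\\
The Bayes Risk of LABS Priors with Many Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An atom of degree $k$ in the L\'evy adaptive B-spline (LABS) model has $k+3$ parameters, whereas a free-knot spline spends $2k+4$ parameters on the same knots. We determine how much of this saving any estimator can realize when the mean function is drawn from the LABS prior itself. The prior has $n^{\gamma+o(1)}$ atoms of each of its degrees, $0<\gamma<1$, and the function is observed at $n$ equally spaced points in Gaussian noise of known variance $\sigma^2$. For $k\ge1$, each atom asymptotically adds $(k+3)\sigma^2/n$ to the Bayes risk if $\gamma<1/(2k+3)$, adds $(2k+4)\sigma^2/n$ if $1/(2k+3)<\gamma<1/(2k+1)$, and adds $o(1/n)$ if $\gamma>1/(2k+1)$. Degree zero has a similar transition at $\gamma=1/3$. The boundary values of $\gamma$ are excluded. In the middle range almost every knot can be located, almost no atom can be identified, and the optimal estimator pays the full free-knot price. As long as the knots of some degree can be located, the gain over a minimax free-knot benchmark is a factor less than two, which we compute.

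\bigskip
\noindent Key words: Bayes Risk; Overcomplete System; Free-knot Spline; Planted Matching; Phase Transition.
\end{abstract}

\section{Introduction}

Consider observations $Y=(y_1,\dots,y_n)$ from the regression model
\begin{equation}\label{eq:model}
y_i=\eta(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad \epsilon_i\stackrel{iid}{\sim}\mathcal N(0,\sigma^2),
\end{equation}
and measure the error of an estimator $\hat\eta$ by $\mathrm{MSE}=n^{-1}\sum_i(\hat\eta(x_i)-\eta(x_i))^2$. The L\'evy adaptive B-spline (LABS) model of \citet{park} writes $\eta$ as a random sum of B-splines, which we call \emph{atoms}. Every atom has its own knots, so the system is overcomplete. Park et al.\ motivate this choice by the parsimony of overcomplete representations, and in most of their experiments they obtain a smaller MSE than Bayesian free-knot methods. Their theorems concern the regularity and support of the prior and do not quantify the gain.

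The parsimony is easy to count. An atom of degree $k$ has $k+2$ knots and one coefficient. A free-knot spline gives each knot a coefficient of its own, and so uses $2k+4$ parameters in place of $k+3$. To profit from the difference, however, an estimator has to learn which knots belong together. We ask how far this is possible in the situation most favorable to LABS, where the prior is exactly correct.

Three lines of earlier work are relevant. The first concerns rates of convergence. LABS belongs to the family of L\'evy adaptive kernel models \citep{wolpert}, and \citet{oh} prove that, with hyperparameters depending on $n$, its posterior contracts over Besov classes at the rate $n^{-s/(2s+1)}(\log n)^2$. Free-knot priors \citep{denison,dimatteo} have been analyzed in a similar way over H\"older classes \citep{belitser}, and \citet{shen} find minimax rates for splines with a given number of pieces. Results on rates cannot distinguish $k+3$ from $2k+4$. The second line relates the Bayes risk of a fixed prior in small noise to a dimension of that prior \citep{wu}. We shall see that counting parameters gives the wrong answer once the number of atoms grows quickly enough. The third line concerns data whose grouping has been lost. It includes the broken sample problem \citep{bai,jiao}, geometric planted matching \citep{kunisky}, and matching in hypergraphs or across several views \citep{adomaityte,villani,wang}. Our result on identifying atoms is of this type, and its proof, like that of \citet{wang}, compares entropies of order $J\log J$ for $J$ groups. The risk constant requires precision $o(J)$. For this we adapt the entropy proof of Br\'egman's theorem \citep{radhakrishnan,linial}.

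In this paper, the prior has $n^{\gamma+o(1)}$ atoms of each degree in a finite set $S$, the variance is known, and $\gamma\in(0,1)$ avoids finitely many critical values. Our contributions are the following.
\begin{enumerate}
\item We find the Bayes risk with its exact asymptotic constant. The cost of an atom of degree $k\ge1$, in units of $\sigma^2/n$, jumps from $k+3$ to $2k+4$ at $\gamma=1/(2k+3)$ and drops to zero at $\gamma=1/(2k+1)$. The lower bound applies to every estimator, and hence to every choice of hyperparameters or sampler.
\item We find the exact constant for a benchmark that knows the distribution of individual knots but not their grouping. If $\gamma<1/(2\min S+1)$, LABS improves on it by a factor less than two. If also $\gamma>1/(2\min S+3)$, there is asymptotically no improvement.
\item We show that $\gamma=1/(2k+3)$ is also the threshold for extracting the atoms. Below it, one posterior draw finds almost all atoms of degree $k$. Above it, no list of comparable length finds a positive fraction of them.
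\end{enumerate}

Section \ref{sec:model} describes the model and the benchmark. Section \ref{sec:risk} states three theorems, and Section \ref{sec:conclusion} discusses their scope. The proofs are in the appendices.

\section{L\'evy adaptive B-spline regression}\label{sec:model}

\subsection{Atoms and Knots}

Let $\bxi=(\xi_1,\dots,\xi_{k+2})$ be distinct points of $[0,1]$, in any order. By the divided difference formula, the B-spline of degree $k$ with these knots is
\begin{equation}\label{eq:bspline}
B_k(x;\bxi)=\sum_{i=1}^{k+2}c_i(\bxi)(x-\xi_i)_+^k,\qquad
c_i(\bxi)=\frac{\max_j\xi_j-\min_j\xi_j}{\prod_{j\ne i}(\xi_j-\xi_i)},
\end{equation}
where $(x-t)_+^0=\one\{x\ge t\}$. By a \emph{knot} of degree $k$, location $t$ and size $a$ we mean the function $a(x-t)_+^k$. An atom $\beta B_k(\cdot;\bxi)$ is thus the sum of $k+2$ knots, with locations $\xi_i$ and sizes $\beta c_i(\bxi)$.

\subsection{Model Specification}

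Fix a finite nonempty set $S\subset\{0,1,2,\dots\}$ and positive constants $\sigma$, $\phi_k$ and $\alpha_k$, $k\in S$. The prior $\Pi_n$ is the law of
\begin{equation}\label{eq:prior}
\begin{gathered}
\eta(x)=\sum_{k\in S}\sum_{l=1}^{J_k}\beta_{k,l}B_k(x;\bxi_{k,l}),\\
J_k\sim\mathrm{Poi}(M_k),\qquad \beta_{k,l}\sim\mathcal N(0,\phi_k^2),\qquad \bxi_{k,l}\sim\mathcal U([0,1]^{k+2}),
\end{gathered}
\end{equation}
with all variables independent. This is the prior of \citet{park} with given L\'evy measures and zero intercept. We assume throughout that
\begin{equation}\label{eq:growth}
M_k=\alpha_kM,\qquad \frac{\log M}{\log n}\to\gamma\in(0,1),\qquad
\gamma\notin\Big\{\frac1{2k+3},\frac1{2k+1}:k\in S\Big\}.
\end{equation}
The Bayes risk, attained by the posterior mean, is
\[
R_n=\inf_{\hat\eta}\E_{\Pi_n}\mathrm{MSE}.
\]

To measure the value of the B-spline structure, we compare with an estimator that cannot rely on it. Let $\mu_k$ be the law of $(\xi_1,\beta c_1(\bxi))$, the location and size of one knot of one atom of degree $k$.

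\begin{definition}\label{def:class}
The free-knot class $\calP_n$ consists of all laws of finite random sums of knots, with degrees in $S$, such that
\begin{enumerate}
\item[(i)] the pairs $(t,a)$ of the knots of degree $k$ have mean measure $(k+2)M_k\mu_k$;
\item[(ii)] for every $v>0$, the expected number of knots within distance $v$ of another knot is at most $C_0M^2v$.
\end{enumerate}
Here $C_0=2\{\sum_k(k+2)\alpha_k\}^2+2\sum_k(k+2)^2\alpha_k$. The free-knot risk is
\[
R_n^*=\inf_{\hat\eta}\sup_{P\in\calP_n}\E_P\,\mathrm{MSE}.
\]
\end{definition}

Counting pairs of knots shows that $\Pi_n\in\calP_n$ for $M\ge1$. The class also contains the prior $\Pi_n^\circ$ under which the knots of the different degrees form independent Poisson processes.

\section{Risk of the LABS model}\label{sec:risk}

We first name the three regimes and define the constant that describes the cost of locating a jump.

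\begin{definition}
A degree $k\in S$ is \emph{sparse} if $\gamma<1/(2k+3)$, \emph{crowded} if $1/(2k+3)<\gamma<1/(2k+1)$, and \emph{hidden} if $\gamma>1/(2k+1)$. It is \emph{visible} if it is not hidden.
\end{definition}

\begin{definition}\label{def:psi}
Let $T$ be uniform on $\{1,\dots,w\}$ and let $s_T=(\one\{i\ge T\})_{i=1}^w$. For known $b\in\mathbb R$, let $\psi_w(b)$ be the Bayes risk, in squared Euclidean norm, for estimating $bs_T$ observed in standard normal noise. Put $\psi=\sup_w\psi_w$ and, if $0\in S$, put $\kappa=\E\psi(\beta/\sigma)$ with $\beta\sim\mathcal N(0,\phi_0^2)$.
\end{definition}

Appendix \ref{app:psi} shows that $\psi_w\to\psi$ as $w\to\infty$, that $\psi\le16$, and that $\kappa>0$. Degree zero is never hidden. Define $d_k$ and $d_k^*$ by the following table.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{$k\ge1$} & \multicolumn{2}{c}{$k=0$}\\
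& $d_k$ & $d_k^*$ & $d_0$ & $d_0^*$\\
\midrule
sparse & $k+3$ & $2k+4$ & $1+2\kappa$ & $2+2\kappa$\\
crowded & $2k+4$ & $2k+4$ & $2+2\kappa$ & $2+2\kappa$\\
hidden & $0$ & $0$ & &\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:1}
Under \eqref{eq:model}, \eqref{eq:prior} and \eqref{eq:growth},
\[
\lim_{n\to\infty}\frac{nR_n}{\sigma^2M}=\sum_{k\in S}\alpha_kd_k.
\]
\end{theorem}

For example, with cubic B-splines alone, an atom has six parameters. It costs $6\sigma^2/n$ when $\gamma<1/9$ and $10\sigma^2/n$ when $1/9<\gamma<1/7$.

The thresholds have a simple heuristic explanation. A knot is at distance about $1/M$ from its neighbors, so its size can be measured with accuracy
\begin{equation}\label{eq:delta}
\delta_k=(M^{2k+1}/n)^{1/2}.
\end{equation}
It is visible when $\delta_k\to0$. By \eqref{eq:bspline}, the knots of an atom satisfy $k+1$ equations. A given knot belongs to about $M^{k+1}$ sets of $k+2$ knots, and about $(M\delta_k)^{k+1}$ of these satisfy the equations within the measurement error. The true atom stands out when $M\delta_k\to0$, that is, when $M^{2k+3}/n\to0$.

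The next theorem identifies the larger constants with the free-knot price.

\begin{theorem}\label{thm:2}
Under \eqref{eq:model}, \eqref{eq:prior} and \eqref{eq:growth},
\[
\lim_{n\to\infty}\frac{nR_n^*}{\sigma^2M}=\sum_{k\in S}\alpha_kd_k^*,
\]
and the same limit holds for the Bayes risk of $\Pi_n^\circ$. Consequently, if some degree is visible, then $R_n^*/R_n$ converges to a limit in $[1,2)$. This limit equals $1$ if and only if $\gamma>1/(2\min S+3)$.
\end{theorem}

When the limit is $1$, the LABS prior is asymptotically least favorable in $\calP_n$, although it has fewer parameters than $\Pi_n^\circ$. An estimator that is minimax over $\calP_n$ is then asymptotically optimal for data generated by LABS. For the set $S=\{0,1,2\}$ used in the applications of \citet{park}, with all $\alpha_k=1$, the limits are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
range of $\gamma$ & $(0,1/7)$ & $(1/7,1/5)$ & $(1/5,1/3)$ & $(1/3,1)$\\
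\midrule
LABS & $10+2\kappa$ & $13+2\kappa$ & $7+2\kappa$ & $2+2\kappa$\\
free knots & $16+2\kappa$ & $16+2\kappa$ & $8+2\kappa$ & $2+2\kappa$\\
\bottomrule
\end{tabular}
\end{center}

The last theorem concerns the atoms themselves. We say that a finite list $\mathcal L\subset[0,1]^{k+2}$ \emph{finds} an atom of degree $k$ if the vector of its ordered knot locations is within $1/M$ of a member of $\mathcal L$ in the maximum norm.

\begin{theorem}\label{thm:3}
Assume \eqref{eq:model}, \eqref{eq:prior} and \eqref{eq:growth}, and let $k\in S$.
\begin{enumerate}
\item[(a)] If $k$ is visible, there is $c>0$ such that, with $o(M)$ exceptions in expectation, every knot of degree $k$ is reproduced by a single posterior draw, with error at most $n^{-c}/M$ in location and $n^{-c}$ in size.
\item[(b)] If $k$ is sparse, the knot vectors of a single posterior draw find all atoms of degree $k$, with $o(M)$ exceptions in expectation.
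\item[(c)] If $k$ is not sparse, then any list computed from $Y$, possibly at random, with $\E|\mathcal L|\le M^{1+o(1)}$ finds $O(M/\log n)$ atoms of degree $k$ in expectation.
\end{enumerate}
\end{theorem}

The three theorems are proved in Appendix \ref{app:proofs}.

\section{Conclusions}\label{sec:conclusion}

When the LABS prior is correct, the parsimony of its atoms of degree $k$ reduces the leading term of the risk only while their number stays below about $n^{1/(2k+3)}$. Between this threshold and $n^{1/(2k+1)}$ the knots can still be located, but the decomposition into B-splines cannot be recovered.

These results are averages under the prior. They do not describe the risk at a fixed test function, and so they do not contradict the simulations of \citet{park}. The lower bounds cover the hierarchical and data-dependent versions of LABS, since these are particular estimators. The upper bounds use the true hyperparameters and say nothing about computation. The behavior at the critical values of $\gamma$, and the exact order of the risk when all degrees are hidden, are left open.

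\appendix
\section{Proof of Theorems 1--3}\label{app:proofs}

Both risk bounds reduce the problem to a linear Gaussian model, together with one change-point problem for each jump. For the upper bound we linearize around a posterior draw. For the lower bound we linearize around a randomly perturbed copy of the knots. The remaining terms can be described with entropy $o(M)$, and this does not affect the leading term of the risk.

\subsection{Notation and local expansions}\label{app:notation}

Rescale so that $\sigma=1$, and put $K=\max S$ and $\ell=\log n$. We identify a function with its vector of values at the design points, and write $\|f\|_I^2=\sum_{x_i\in I}f(x_i)^2$ and $\|f\|=\|f\|_{[0,1]}$. Positive constants $c,C$ may change from line to line, but do not depend on $n$ or on the law $P\in\calP_n$. Inequalities are asserted for large $n$. We write $x\preceq y$ if $x\le\ell^Cy$, and $x=\tO(y)$ if $|x|\preceq y$. A random count is \emph{negligible} if its mean is $O(M/\ell^2)$. Entropy, differential entropy and mutual information are denoted by $H$, $h$ and $\MI$.

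Define $\delta_j$ by \eqref{eq:delta} for all $j\ge0$. Then $\delta_j=M^j\delta_0$ and $\delta_0\le n^{-c}$. Moreover,
\[
M\delta_k\le n^{-c}\ \text{ (sparse)},\qquad
n^c/M\le\delta_k\le n^{-c}\ \text{ (crowded)},\qquad
\delta_k\ge n^c\ \text{ (hidden)}.
\]

By \eqref{eq:bspline}, $1\le|c_i(\bxi)|\le\prod_{j\ne i}|\xi_j-\xi_i|^{-1}$. Hence, under $\mu_k$, the location is uniform and
\begin{equation}\label{eq:tails}
\E|a|^{1/2}<\infty,\qquad \Prob(|a|\le v)\le Cv.
\end{equation}
Under $\mu_0$ the size is $\mathcal N(0,\phi_0^2)$ and independent of the location.

Divide $[0,1]$ into $\lceil M/\ell^2\rceil$ equal \emph{blocks}, and put $\lambda=1/(M\ell^2)$. A knot in a collection of knots is \emph{regular} if $\ell^{-2}\le|a|\le\ell^4$ and its location $t\in[0,1]$ is more than $5\lambda$ from all other knots and from all endpoints of blocks. By Definition \ref{def:class} and \eqref{eq:tails}, the number of irregular knots is negligible under every $P\in\calP_n$. A block contains $\tO(1)$ regular knots. Their \emph{windows} $I_t=[t-2\lambda,t+2\lambda]$ are disjoint.

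If $p=\sum_{j\le K}b_j(x-t)^j$ and $I\subset I_t$ is an interval of length $\lambda$, then
\begin{equation}\label{eq:poly}
|b_j|\le C\lambda^{-j}(n\lambda)^{-1/2}\|p\|_I=C\ell^{2j+1}\delta_j\|p\|_I.
\end{equation}
This follows by rescaling and equivalence of norms on polynomials, since $n\lambda\to\infty$.

Let $g_j^t$ equal $(x-t)_+^j$ on the block containing $t$, and zero elsewhere. Then
\begin{equation}\label{eq:g}
\|g_j^t\|_\infty\preceq M^{-j},\qquad \|g_j^t\|\preceq1/\delta_j.
\end{equation}
Two knots $(t,a)$ and $(t',a')$ of the same visible degree $k$ are \emph{close} if
\[
|a-a'|\preceq\delta_k,\qquad
|t-t'|\preceq\begin{cases}\delta_k/M,&k\ge1,\\ 1/n,&k=0.\end{cases}
\]
Suppose that they are close, that $(t',a')$ is regular, and that $t=t'$ if $k=0$. Then
\begin{equation}\label{eq:lin}
a(x-t)_+^k-a'(x-t')_+^k=(a-a')g_k^{t'}-ka'(t-t')g_{k-1}^{t'}+p+r,
\end{equation}
where $p$ is a polynomial on each block, $r$ is supported on the block of $t'$, and $\|r\|^2\preceq\delta_k$. For $k=0$ the second term on the right is absent and $r=0$.

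To verify this, take $p$ to be the left side outside the block of $t'$, and zero on that block. For $k\ge2$, Taylor's formula gives $\|r\|_\infty\preceq\delta_k^2M^{-k}$, so $\|r\|^2\preceq\delta_k^2$. For $k=1$ there is one further term. It has size $\tO(|t-t'|)$ and is supported between $t$ and $t'$, so its squared norm is $\tO((n\delta_1/M+1)\delta_1^2/M^2)=\tO(\delta_1)$.

\subsection{Side information}

A random vector $f$ is \emph{cheap} if $\E\|f\|^{1/2}\le n^C$ and $f=p+r$, where $\|r\|^2\le Mn^{-c}$ and $p$ is a piecewise polynomial of degree at most $K$ with a negligible number of pieces. The moment condition will always follow from \eqref{eq:tails} and the subadditivity of $\|\cdot\|^{1/2}$, and we do not mention it again. A sum of boundedly many cheap vectors is cheap. In checking cheapness we may ignore events of probability $O(1/n)$, because every vector is piecewise constant with $n$ pieces.

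The following vectors are cheap.
\begin{enumerate}
\item[(C1)] The sum of a negligible number of the knots of $\eta$.
\item[(C2)] A sum over regular knots of terms $p+r$, where $p$ is a polynomial of degree at most $K$ on each block, and $r$ is supported on the block of the knot with $\|r\|\le n^{-c}$. Indeed, each block carries $\tO(1)$ of the remainders.
\item[(C3)] The sum of all knots of $\eta$ of hidden degree. This follows from (C1), (C2) and \eqref{eq:g}.
\end{enumerate}

\begin{lemma}\label{lem:code}
Let $p$ be a random piecewise polynomial of degree at most $K$, with $N\ge1$ pieces and $\E\|p\|^{1/2}\le n^{C'}$. There are a discrete variable $A$ and a function $p_A$ of $A$ such that $H(A)\le C\ell\,\E N$ and $\|p-p_A\|\le1$. In particular, a cheap vector $f$ has a \emph{code} $A$ with $H(A)=O(M/\ell)$ and $\|f-f_A\|^2\le Mn^{-c}$.
\end{lemma}

\begin{proof}
We may assume $N\le n$. Record the first design point of each piece, and the coordinates of $p$ in a fixed orthonormal basis of the polynomials on that piece, rounded to multiples of $1/n$. The error is at most $1$. The record has a prefix code of length at most $CN\log(n+\|p\|)$. Now use $\log(n+x)\le(2C'+2)\ell+x^{1/2}n^{-C'-1}$.
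\end{proof}

Let $Y^u$ denote $\eta$ observed in independent Gaussian noise of variance $1/u$ per coordinate. For side information $\mathcal B$, with $(\eta,\mathcal B)$ independent of the noise, let $\mmse(u\mid\mathcal B)$ be the least value of $\E\|\hat\eta-\eta\|^2$ over estimators based on $(Y^u,\mathcal B)$. Under $\Pi_n$ we have $\mmse(1)=nR_n$.

We use the identity of \citet{guo}. If $X$ is a random vector with finite second moment and $Z$ is an independent standard normal vector, then
\[
\MI(X;\sqrt vX+Z)=\frac12\int_0^v\E\big\|X-\E(X\mid\sqrt sX+Z)\big\|^2\,ds.
\]

\begin{lemma}\label{lem:side}
For discrete side information $A$ and $0<u<v$,
\[
\mmse(v\mid\mathcal B)\le\mmse(u\mid A,\mathcal B)+\frac{2H(A)}{v-u}.
\]
\end{lemma}

\begin{proof}
Let $\tilde Y$ be a further observation of $\eta$, with independent noise of precision $v-u$. The precisions of independent observations add, and conditioning on $Y^u$ makes the second moment of $\eta$ finite. Applying the identity conditionally gives
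\begin{align*}
\frac12\int_u^v\{\mmse(s\mid\mathcal B)-\mmse(s\mid A,\mathcal B)\}\,ds
&=\MI(\eta;\tilde Y\mid\mathcal B,Y^u)-\MI(\eta;\tilde Y\mid A,\mathcal B,Y^u)\\
&=\MI(A;\tilde Y\mid\mathcal B,Y^u)\le H(A).
\end{align*}
By monotonicity, the integrand is at least $\mmse(v\mid\mathcal B)-\mmse(u\mid A,\mathcal B)$.
\end{proof}

Applying Lemma \ref{lem:code} to $p=\eta$, and Lemma \ref{lem:side} with $v=2u=1/\ell$, we obtain for every $P\in\calP_n$ the crude bound
\begin{equation}\label{eq:crude}
\mmse(1/\ell)\le CM\ell^2.
\end{equation}

The next lemma is our tool for lower bounds.

\begin{lemma}\label{lem:gauss}
Let $(\eta,G,Z)$ be independent of the noise in $Y$. Suppose that $G$ determines the dimension of the vector $Z$, a vector $f$, a set $W$ of design points, and a matrix $L$ whose rows in $W$ vanish. Assume that
\[
\E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid G)\,\|\,\mathcal N(0,\mathrm{Id})\big)=o(M),\qquad
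\E\|\eta-f-LZ\|^2=o(M).
\]
Assume also that, for every $\varepsilon>0$, with probability tending to one $L$ has at least $(d-\varepsilon)M$ singular values of size at least $\ell$. Then every estimator satisfies $\E\|\hat\eta-\eta\|_{W^c}^2\ge(d-o(1))M$.
\end{lemma}

\begin{proof}
We may assume $d>0$. Let $\mathbb Q$ be the law of $(G,Z,Y)$ under which $G$ is unchanged, $Z$ is standard normal given $G$, and $Y$ is $f+LZ$ plus standard normal noise. The chain rule and the convexity of the divergence give $\mathrm{KL}(\Prob\|\mathbb Q)=o(M)$.

Fix $0<\varepsilon<d/2$. Let $E$ be the event that $L$ has the stated singular values and
\[
\|\hat\eta-f-LZ\|_{W^c}^2\le(d-2\varepsilon)M.
\]
Under $\mathbb Q$, given $(G,Y)$, the vector $LZ$ is Gaussian and supported on $W^c$. Each singular value $s$ of $L$ gives an eigenvalue $s^2/(1+s^2)$ of its covariance. By Anderson's inequality,
\[
\mathbb Q(E)\le\Prob\big(\chi^2_{\lceil(d-\varepsilon)M\rceil}\le(1+\ell^{-2})(d-2\varepsilon)M\big)\le e^{-cM}.
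\]
Therefore $\Prob(E)\le\{\mathrm{KL}(\Prob\|\mathbb Q)+\log2\}/(cM)\to0$. Since $\|\eta-f-LZ\|^2/M\to0$ in probability, the claim follows.
\end{proof}

\subsection{Knots and atoms of a posterior draw}

For $m=k+2$ knots $(t_i,a_i)$ of degree $k$ with distinct locations $\mathbf t=(t_1,\dots,t_m)$, define their \emph{defect} by
\[
\Delta=\max_i\log|a_i/c_i(\mathbf t)|-\min_i\log|a_i/c_i(\mathbf t)|.
\]
The knots of one atom have defect zero.

\begin{lemma}\label{lem:defect}
Among the knots of $J$ independent atoms of degree $k$, at most $CJ^b$ sets of $m$ knots meet exactly $b$ atoms. Each such set satisfies $\Prob(\Delta\le\rho)\le(C\rho)^{b-1}$ for all $\rho>0$.
\end{lemma}

\begin{proof}
The count is immediate. For the probability, condition on all locations and on the coefficient of one of the $b$ atoms. The event confines $\log|\beta|$, for each of the other $b-1$ atoms, to a known interval of length $2\rho$. These variables are independent and have a bounded density.
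\end{proof}

In what follows, a posterior draw includes its list of knots and, under $\Pi_n$, its list of atoms.

\begin{lemma}\label{lem:match}
Let $\eta\sim P\in\calP_n$, and let $\eta'$ be a posterior draw given $Y^u$, where $u\ge1/\ell$.
\begin{enumerate}
\item[(a)] With a negligible number of exceptions, the knots of visible degree of $\eta$ and $\eta'$ can be paired so that paired knots are regular and close.
\item[(b)] Suppose that $P=\Pi_n$ and $k$ is sparse. With a negligible number of exceptions, this pairing maps atoms of degree $k$ to atoms, and within each such pair of atoms
\begin{equation}\label{eq:common}
a_i-a_i'=\chi a_i'+\tO(\delta_k/M),\qquad i=1,\dots,k+2,
\end{equation}
for a single number $\chi=\tO(\delta_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The draw $\eta'$ has law $P$, and $\E\|\eta-\eta'\|^2=2\mmse(u)\le CM\ell^2$ by \eqref{eq:crude}. Take a regular knot $(t,a)$ of $\eta$ of visible degree $k$. The windows are disjoint. So, with a negligible number of exceptions, $\|\eta-\eta'\|_{I_t}^2\le\ell^4$ and $I_t$ contains no irregular knot of $\eta'$. Then $I_t$ contains at most one knot of $\eta'$.

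If $\eta'$ had no knot in $(t-\lambda,t+\lambda)$, then \eqref{eq:poly}, applied to $\eta-\eta'$ on each side of $t$, would give $|a|\preceq\delta_k$. This contradicts $|a|\ge\ell^{-2}$. So $\eta'$ has a regular knot $(t',a')$ there, of some degree $k'$. Apply \eqref{eq:poly} on the two outer quarters of $I_t$. It follows that the coefficient of $(x-t)^j$ in
\[
a(x-t)^k-a'(x-t')^{k'}
\]
is $\tO(\delta_j)$ for every $j$. If $k'\ne k$, the coefficient for $j=k$ is $a+\tO(1/M)$, which is again a contradiction. Hence $k'=k$ and $|a-a'|\preceq\delta_k$.

For $k\ge1$, the coefficient for $j=k-1$ gives $|t-t'|\preceq\delta_k/M$. For $k=0$, \eqref{eq:poly} shows that the polynomial representing $\eta-\eta'$ on the left quarter is $\tO(\delta_0)$ throughout $I_t$. Thus $|\eta-\eta'|\ge\ell^{-2}/2$ between $t$ and $t'$, and so $n|t-t'|\le5\ell^8$.

The pairing is injective because the windows are disjoint. Since $\eta$ and $\eta'$ have the same law, they have the same expected number of unpaired knots.

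(b) Discard the atoms of $\eta'$ that have an unpaired knot, or two knots within $\ell^{-2}$ of each other. Their number is negligible. For a remaining atom, with coefficient $\beta'$, the partners $(t_i,a_i)$ of its knots satisfy
\[
c_i(\mathbf t)/c_i(\mathbf t')=1+\tO(\delta_k/M),\qquad a_i/a_i'=1+\tO(\delta_k).
\]
For $k=0$ the first ratio equals $1$. The partners therefore have defect $\tO(\delta_k)$. By Lemma \ref{lem:defect}, the expected number of sets with such a defect that do not form an atom of $\eta$ is
\[
\tO\Big(M\sum_{b=2}^{k+2}(M\delta_k)^{b-1}\Big)\le Mn^{-c}.
\]
In all other cases the partners form an atom, with some coefficient $\beta$, and \eqref{eq:common} holds with $\chi=\beta/\beta'-1$. As in (a), $\eta$ and $\eta'$ have the same expected number of unpaired atoms.
\end{proof}

\subsection{Entropy of shuffled knots}\label{app:shuffle}

Fix $k$ and let $m=k+2$. Describe a knot by $(t,\sgn a,\log|a|)$, and take densities with respect to Lebesgue measure in the real coordinates and counting measure in the sign. For $0<\rho\le1$, we \emph{jitter} the knots by adding an independent $\mathcal U[-\rho,\rho]$ variable to each $\log|a|$.

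Let $q_m$ be the joint density of the jittered knots of one atom. It is symmetric. Let $q$ be the marginal density of one knot. Integrating out $\log|\beta|$, whose density is bounded, gives
\begin{equation}\label{eq:density}
q\le C,\qquad q_m\le C\rho^{1-m}\one\{\Delta\le2\rho\}.
\end{equation}
By \eqref{eq:tails}, the second moments of $q$ are bounded uniformly in $\rho$. Hence $h(q_m)$ is finite, $|h(q)|\le C$, and, by the Cauchy--Schwarz inequality, $\int q^{1/2}\le C$. Jittering changes a defect by at most $2\rho$, so Lemma \ref{lem:defect} also bounds the probability that a jittered defect is at most $2\rho$, with a larger $C$.

\begin{lemma}\label{lem:shuffle}
Let $X=(X_1,\dots,X_{mJ})$ be the jittered knots of $J$ independent atoms, in uniformly random order. For $0<\theta<1$,
\[
mJh(q)-h(X)\le CJ\theta^{1/2}+C\theta^{-m}\rho^{-1}\log(1+J).
\]
\end{lemma}

The left side is the divergence of $X$ from an independent sample. The lemma shows that it is $o(J)$ when $J\rho$ grows polynomially in $J$.

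\begin{proof}
Write $h_j$ for the entropy of $X$ when there are $j$ atoms, with $h_0=0$. Let $\Gamma$ be the set of indices of the other $m-1$ knots in the atom of $X_1$. It is uniform over $N_j=\binom{mj-1}{m-1}$ sets. Given $\Gamma$, the vector $(X_1,X_\Gamma)$ has density $q_m$, and the remaining entries form an independent shuffled sample from $j-1$ atoms. Therefore
\begin{equation}\label{eq:chain}
h_j=\log N_j+h(q_m)+h_{j-1}-H(\Gamma\mid X).
\end{equation}

Define $\omega(z_1,\dots,z_m)=q_m(z_1,\dots,z_m)/\prod_i\max\{q(z_i),\theta\}$. Compare the conditional law of $\Gamma$ with the law that gives the set $\Gamma'$ a mass proportional to $\omega(X_1,X_{\Gamma'})$. The inequalities of Gibbs and Jensen, together with exchangeability, give
\[
H(\Gamma\mid X)\le\log N_j+\log\E\omega(X_1,\dots,X_m)-\E\log\omega(X_1,X_\Gamma).
\]
Since $\log_+y\le y^{1/2}$ and $\int q^{1/2}\le C$,
\[
\E\log\omega(X_1,X_\Gamma)=mh(q)-h(q_m)-m\,\E\log_+\frac{\theta}{q(X_1)}
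\ge mh(q)-h(q_m)-C\theta^{1/2}.
\]

It remains to bound $\E\omega(X_1,\dots,X_m)$. If these knots come from $m$ different atoms, they are independent, and the conditional mean of $\omega$ is at most $\int q_m=1$. They come from exactly $b<m$ atoms with probability at most $Cj^{b-m}$. In that case \eqref{eq:density} and Lemma \ref{lem:defect} bound the conditional mean by $C\theta^{-m}\rho^{1-m}\rho^{b-1}$. Thus
\[
\E\omega(X_1,\dots,X_m)\le1+C\theta^{-m}\sum_{i=1}^{m-1}(j\rho)^{-i}
\le\Big(1+\frac{C\theta^{-m}}{j\rho}\Big)^{m-1}.
\]
Substituting in \eqref{eq:chain}, we get
\[
h_j-h_{j-1}\ge mh(q)-C\theta^{1/2}-C\theta^{-m}/(j\rho).
\]
Summing over $j\le J$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

Put $\tilde d_k=d_k$ for $k\ge1$ and $\tilde d_0=d_0-2\kappa$, and let $d=\sum_k\alpha_k\tilde d_k$. We must show that $\mmse(1)/M\to d+2\alpha_0\kappa$. If $0\notin S$, all terms and steps concerning degree zero are omitted, and the set $W$ below is empty.

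For an integer $w$, a \emph{cell} is an interval $(jw/n,(j+1)w/n]\subset[0,1]$ with $j$ an integer. On a cell, a knot of degree zero with size $a$ and uniform location is the vector $as_T$ of Definition \ref{def:psi}. We always take $w\preceq1$, so cells have length $o(\lambda)$.

\paragraph{Upper bound, step 1: linearization.}
The observation $Y$ is equivalent to two conditionally independent observations of precisions $1/\ell$ and $1-1/\ell$. Let $\eta'$ be a posterior draw given the first, and pair the knots as in Lemma \ref{lem:match}. Take $w=\lceil\ell^{10}\rceil$, and discard the pairs of degree zero that do not lie in a common cell. Their number is negligible, because $n|t-t'|\le5\ell^8$ and the locations have uniform mean measure. For a sparse degree, retain only complete pairs of atoms. Let $\mathcal W$ be the set of cells containing a retained pair of degree zero, and let $W$ be their union. Each of these cells contains only one knot of $\eta'$.

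Let $V$ be the linear span of the following vectors, which are determined by $\eta'$:
\begin{itemize}
\item $g_{k-1}^{t'}$, for each knot of visible degree $k\ge1$;
\item $g_k^{t'}$, for each knot of crowded degree $k$;
\item $\sum_ia_i'g_k^{t_i'}$, for each atom of sparse degree $k$.
\end{itemize}
Then $\E\dim V\le dM$. We claim that
\begin{equation}\label{eq:decomp}
\eta-\eta'=v\one_{W^c}+\sum_{F\in\mathcal W}\big(a\one\{x\ge t\}-a'\one\{x\ge t'\}\big)\one_F+f,
\end{equation}
where $v\in V$, $f$ is cheap, and $(t,a),(t',a')$ is the pair in $F$.

The knots that were not retained and the knots of hidden degree are cheap by (C1) and (C3). For a retained pair with $k\ge1$, use \eqref{eq:lin}. For a retained pair with $k=0$, the difference of the two knots equals, outside their cell, $(a-a')g_0^{t'}$ plus a function that is constant on blocks. For sparse degrees, replace $a_i-a_i'$ by $\chi a_i'$. By \eqref{eq:g} and \eqref{eq:common}, this adds a remainder of norm $\tO(1/M)$ per knot. All the remainders and blockwise polynomials are covered by (C2).

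The linear terms add up to a vector $v\in V$. The sum of their absolute values is $\tO(\delta_0)$ at each point, and $W$ has $\tO(M)$ design points. Their contribution on $W$ therefore has squared norm $\tO(M\delta_0^2)$ and is cheap. This proves \eqref{eq:decomp}.

\paragraph{Upper bound, step 2: estimation.}
Let $A$ consist of a code for $f$ and the list of cells outside $\mathcal W$ that contain a knot of $\eta'$ of degree zero. This list has negligible length, so $H(A)=O(M/\ell)$. Fix $u\in(0,1)$. By Lemma \ref{lem:side},
\[
\mmse(1)\le\mmse(1-1/\ell\mid\eta')\le\mmse(u\mid A,\eta')+o(M).
\]
The pair $(A,\eta')$ determines $V$ and $\mathcal W$. After subtracting known vectors in \eqref{eq:decomp}, we have to estimate
\[
v\one_{W^c}+\sum_{F\in\mathcal W}a\one\{x\ge t\}\one_F+r,\qquad \|r\|^2\le Mn^{-c},
\]
in independent noise of variance $1/u$.

On $W^c$, project the data onto the restriction of $V$. The risk there is at most $dM/u+o(M)$.

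On a cell, consider the Bayes rule for known size $a$,
\[
\hat s_a(y)=a\sum_{j=1}^wp_js_j,\qquad
p_j\propto\exp\{ua\langle y,s_j\rangle-ua^2\|s_j\|^2/2\},\qquad \sum_jp_j=1.
\]
On $F\in\mathcal W$ we apply $\hat s_{a'}$ to the data. The data are $y+r_F$, where $y$ is $as_T$ plus noise and $r_F$ is the restriction of $r$. The weights are Lipschitz functions of the exponents, and $w,|a|,|a'|\preceq1$. Hence
\[
\|\hat s_{a'}(y+r_F)-\hat s_a(y)\|\preceq\|r_F\|+\delta_0(1+\|y\|).
\]
The squares of these differences have an expected sum $o(M)$.

The conditional risk of $\hat s_a(y)$ is a nonnegative function of $(t,a)$. We bound its sum over $\mathcal W$ by its sum over all knots of $\eta$ of degree zero that lie in a cell. By Definition \ref{def:class}(i), the latter sum has mean at most $2M_0u^{-1}\E\psi(\sqrt u\beta)$, where $\beta\sim\mathcal N(0,\phi_0^2)$. The triangle inequality in $L_2$ now gives
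\[
\limsup_{n\to\infty}\frac{\mmse(1)}M\le\frac{d+2\alpha_0\E\psi(\sqrt u\beta)}u.
\]
Let $u\uparrow1$. The law of $\sqrt u\beta$ converges in total variation and $\psi$ is bounded, so the right side tends to $d+2\alpha_0\kappa$.

\paragraph{Lower bound, step 1: a perturbed copy of the knots.}
For each visible degree $k$, form a list $X$ as follows.
\begin{itemize}
\item If $k$ is sparse, the entries are the parameters $(\bxi,\sgn\beta,\log|\beta|)$ of the atoms. Put $\rho=0$.
\item If $k$ is crowded, the entries are the shuffled and jittered knots of Section \ref{app:shuffle}, with $\rho=(\delta_k/M)^{1/2}$. Then $M\rho\ge n^c$ and $\rho/\delta_k\le n^{-c}$.
\end{itemize}
Let $\tau_k=\ell^{2K+5}\delta_k$. Obtain $X'$ from $X$ by adding independent normal errors. Their standard deviation is $\tau_k$ in each logarithmic coordinate and, if $k\ge1$, $\tau_k/M$ in each location. Locations of degree zero are not perturbed. Let $Z$ collect the standardized errors, and let $G_0$ collect the lists $X'$. We claim that
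\begin{equation}\label{eq:flat}
\E\,\mathrm{KL}\big(\mathrm{Law}(Z\mid G_0)\,\|\,\mathcal N(0,\mathrm{Id})\big)=o(M).
\end{equation}

The degrees are independent, so consider one of them and condition on the length $N$ of its list. Its contribution is
\[
\MI(Z;X')=h(X')-h(X)\le N\{h(X_1')-h(X_1)\}+\{Nh(X_1)-h(X)\}.
\]
The last term vanishes for a sparse degree. For a crowded degree its mean is $o(M)$, by Lemma \ref{lem:shuffle} with $\theta=1/\ell$.

For the first term, let $X_1^0$ be an entry without jitter or error. Its law is fixed, with a bounded density and finite second moments. Adding independent noise does not decrease entropy, so $h(X_1)\ge h(X_1^0)$. Also $X_1'$ converges to $X_1^0$ in mean square. Lower semicontinuity of the divergence from a fixed Gaussian law, with an independent uniform sign, gives $\limsup h(X_1')\le h(X_1^0)$. This proves \eqref{eq:flat}.

\paragraph{Lower bound, step 2: the linear part.}
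The lists $X'$ determine perturbed knots $(t',a')$, through \eqref{eq:bspline} in the sparse case. Call a perturbed knot \emph{good} if it is regular among the perturbed knots. In the sparse case, require in addition that all knots of its atom be regular and at least $\ell^{-2}$ apart. Goodness is determined by $G_0$.

Outside an event of probability $O(n^{-2})$, there are $O(M)$ knots and all coordinates of $Z$ are at most $\ell$ in absolute value. Then locations move by $o(\lambda)$. Sizes change by a factor $1+o(1)$, except possibly in the negligible number of sparse atoms with two knots within $2\ell^{-2}$. Hence the number of knots that are not good is negligible. Outside the same event, a good knot is close to its original $(t,a)$, and
\[
a-a'=-a'\tau_kZ_{\rm size}+\tO(\delta_k^2+\delta_k/M+\rho),\qquad
t-t'=-\tau_kZ_{\rm loc}/M.
\]
Here $Z_{\rm size}$ and $Z_{\rm loc}$ are the corresponding coordinates of $Z$, and $Z_{\rm loc}=0$ if $k=0$. The knots of a sparse atom share the same $Z_{\rm size}$. Define the matrix $\tilde L$ by
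\[
\tilde LZ=\sum_{\text{good knots}}a'\tau_k\Big(-Z_{\rm size}\,g_k^{t'}+\frac kMZ_{\rm loc}\,g_{k-1}^{t'}\Big).
\]
The error in $a-a'$, multiplied by $\|g_k^{t'}\|$, is at most $n^{-c}$. By \eqref{eq:lin} and (C1)--(C3),
\begin{equation}\label{eq:lower}
\eta-\sum_{\text{good knots}}a'(x-t')_+^k-\tilde LZ\quad\text{is cheap}.
\end{equation}

Now take $w=\lceil\ell\rceil$, and let $W$ be the union of the cells that contain a knot of degree zero. It is determined by $G_0$. Let $L$ be $\tilde L$ with its rows in $W$ set to zero. Outside the exceptional event, $\|\tilde LZ\|_W^2\preceq M\delta_0^2$. So \eqref{eq:lower} also holds with $L$ in place of $\tilde L$. Let $A$ be a code for this cheap vector and put $G=(G_0,A)$. Adding $A$ increases the left side of \eqref{eq:flat} by at most $H(A)=o(M)$. The two displayed assumptions of Lemma \ref{lem:gauss} therefore hold.

To bound the singular values, let $\zeta$ be a vector supported on the coordinates that belong to good knots. On the window of a good knot, $\tilde L\zeta$ consists of two polynomial pieces, whose difference is
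\[
a'\tau_k\Big(-\zeta_{\rm size}(x-t')^k+\frac kM\zeta_{\rm loc}(x-t')^{k-1}\Big).
\]
The outer quarters of the window do not meet $W$. By \eqref{eq:poly}, $|a'|\ge\ell^{-2}$ and the choice of $\tau_k$,
\[
\|L\zeta\|_{I_{t'}}^2\ge c\ell^4(\zeta_{\rm size}^2+\zeta_{\rm loc}^2).
\]
Summing over the disjoint windows gives $\|L\zeta\|\ge\ell\|\zeta\|$. The number of coordinates that belong to good knots, divided by $M$, tends to $d$ in probability. Lemma \ref{lem:gauss} thus yields, for every estimator,
\begin{equation}\label{eq:offW}
\E\|\hat\eta-\eta\|_{W^c}^2\ge(d-o(1))M.
\end{equation}

\paragraph{Lower bound, step 3: the jumps.}
Fix a cell $F$, and condition on the event that it contains exactly one knot of degree zero. The size $a$ of this knot is still $\mathcal N(0,\phi_0^2)$. Reveal $a$ and all other knots. The location is then uniform on $F$, and only the observations in $F$ depend on it. So the conditional risk on $F$ is at least $\psi_w(a)$.

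By Definition \ref{def:class} and $Mw/n\to0$, the expected number of such cells is $2M_0-o(M)$. Bounded convergence gives
\[
\E\|\hat\eta-\eta\|_W^2\ge(2M_0-o(M))\,\E\psi_w(\beta)=(2\alpha_0\kappa-o(1))M.
\]
Adding this to \eqref{eq:offW} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:2}}

Take any sequence $P_n\in\calP_n$. Repeat the proof of the upper bound in Theorem \ref{thm:1}, treating every visible degree as we treated the crowded ones. Lemma \ref{lem:match}(b) is then not needed, and every other step uses only Definition \ref{def:class}. It follows that
\[
\limsup_{n\to\infty}\ \sup_{P\in\calP_n}\frac{\mmse(1)}M\le\sum_{k\in S}\alpha_kd_k^*.
\]

For $\Pi_n^\circ$, repeat the proof of the lower bound. For each visible degree, take $X$ to be the list of its knots $(t,\sgn a,\log|a|)$, without jitter, so that $\rho=0$. Given their number, the entries are independent. Hence $Nh(X_1)-h(X)=0$, and \eqref{eq:flat} holds. Each knot now has its own size coordinate. Steps 2 and 3 apply as for a crowded degree and give $\liminf\mmse(1)/M\ge\sum_k\alpha_kd_k^*$.

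Finally, we use the minimax theorem. For estimating a normal mean vector with known variance under squared error, and for any convex set $\calP$ of priors, the integrated risk satisfies $\inf_{\hat\eta}\sup_{P\in\calP}=\sup_{P\in\calP}\inf_{\hat\eta}$; see \citet[Chapter 2]{lecam} and \citet[Chapter 4 and Appendix A]{johnstone}. The class $\calP_n$ is convex and contains $\Pi_n^\circ$, which gives the limit of $nR_n^*/M$.

The remaining claims follow because $d_k\le d_k^*<2d_k$ for every visible degree, with $d_k=d_k^*$ exactly when $k$ is crowded. \qed

\subsection{Proof of Theorem \ref{thm:3}}

Parts (a) and (b) follow from Lemma \ref{lem:match} with $u=1$.

For (c), condition on any randomization used by the list and on the atoms of the other degrees, and subtract these atoms from $Y$. Condition also on $J=J_k$. Values of $J$ outside $[M_k/2,2M_k]$ contribute $o(1)$ to the expected number of atoms found, so assume that $J$ lies in this interval. The number of irregular knots is negligible uniformly over such $J$.

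Since $M\delta_k\ge n^c$, we can choose $\rho=n^{c_0}/M$ with $c_0>0$ so small that $\rho\le n^{-c_0}\min(\delta_k,1)$. Let $m=k+2$ and $D=(J\rho)^{m-1}$, so that $D\ge n^c$. Let $X$ be the shuffled and jittered knots, and let $\pi$ be the partition of their indices into atoms.

\paragraph{The partition has large conditional entropy.}
By \eqref{eq:density}, $h(q_m)\ge(m-1)\log\rho-C$. Also $h(X)\le mJh(q)\le CJ$. Stirling's formula gives
\[
H(\pi\mid X)=\log\frac{(mJ)!}{(m!)^JJ!}+Jh(q_m)-h(X)\ge J\log D-CJ.
\]
Let $\eta_X$ be the sum of the jittered knots. Since $\rho/\delta_k\le n^{-c_0}$, the vector $f=\eta-\eta_X$ is cheap by \eqref{eq:g}, (C1) and (C2). If $A$ is a code for $f$, then
\[
\MI(\pi;Y\mid X)\le H(A)+\MI(\pi;Y\mid X,A)\le H(A)+\tfrac12\E\|f-f_A\|^2=o(M).
\]
Consequently
\begin{equation}\label{eq:Hpi}
H(\pi\mid X,Y)\ge J\log D-CM.
\end{equation}

\paragraph{A successful list would reduce this entropy.}
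Let $\mathcal E$ be the family of sets of $m$ indices whose jittered defect is at most $2\rho$. It contains all parts of $\pi$, and $\E|\mathcal E|\le CJD$ by Lemma \ref{lem:defect}.

Let $\mathcal F$ be the family of sets of $m$ indices whose ordered locations are within $1/M$ of a member of $\mathcal L$. If some interval of length $2/M$ contains more than $\ell^2$ knots, we instead put $\mathcal F=\emptyset$. By a binomial tail bound this has probability at most $1/n$. In all cases $|\mathcal F|\le\ell^{2m}|\mathcal L|$. If $Q$ is the number of parts of $\pi$ in $\mathcal F$, the expected number of atoms found is at most $\E Q+o(1)$.

Given $(X,Y,Q)$, there are at most $\binom{|\mathcal F|}{Q}\binom{|\mathcal E|}{J-Q}$ possible partitions. We use the inequality $\log\binom Nj\le j\log x+N/x$, valid for $x>0$, with $x=\sqrt D$ for the first factor and $x=D$ for the second. This gives
\[
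H(\pi\mid X,Y)\le\log(J+1)+J\log D-\tfrac12(\log D)\,\E Q+\frac{\ell^{2m}\E|\mathcal L|}{\sqrt D}+CJ.
\]
Comparing with \eqref{eq:Hpi}, we obtain
\[
(\log D)\,\E Q\le CM+2\ell^{2m}D^{-1/2}\E|\mathcal L|.
\]
Now use $D\ge n^c$ and average over the variables on which we conditioned. Since $\E|\mathcal L|\le M^{1+o(1)}$, the expected number of atoms found is $O(M/\ell)$. \qed

\section{The change-point constant}\label{app:psi}

We verify the claims made after Definition \ref{def:psi}. Clearly $\psi_w(0)=0$, so let $b\ne0$.

Let $\hat T$ be the maximum likelihood estimator of $T$. Given $T$, let $\Lambda_i$ be the likelihood ratio of $T+i$ against $T$, for $0\le i\le w-T$. Then $\Lambda_i^{1/2}e^{ib^2/8}$ is a martingale with mean one. The maximal inequality gives $\Prob(\hat T\ge T+j)\le e^{-jb^2/8}$, and the same bound holds to the left of $T$. Hence
\[
\psi_w(b)\le b^2\,\E|\hat T-T|\le\frac{2b^2}{e^{b^2/8}-1}\le16.
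\]

For $w'\ge w$, divide $\{1,\dots,w'\}$ into runs of $w$ consecutive indices and one shorter remainder, and reveal which part contains $T$. This shows that $\psi_{w'}(b)\ge(1-w/w')\psi_w(b)$. Letting $w'\to\infty$ and taking the supremum over $w$ gives $\psi_{w'}(b)\to\psi(b)$.

Finally, $\psi(b)\ge\psi_2(b)>0$, because both values of $T$ always have positive posterior probability when $w=2$. Thus $0<\kappa\le16$.

\end{document}
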